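\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Var}{\mathrm{Var}^\ast_T}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\ph}{\varphi}
\newcommand{\hw}{\widehat w}

\title{Nearly Minimax Optimal Regret in Polynomial Time for\\ Infinite-Horizon Average-Reward Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
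We consider regret minimization in average-reward linear MDPs with feature dimension $d$ and optimal bias function $v^\ast$. The best known regret over $T$ steps is $\tO(\spn(v^\ast)\sqrt{d^3T})$, which Hong and Tewari attain efficiently when the span $\spn(v^\ast)$ is known. The lower bound is $\Omega(d\sqrt{\spn(v^\ast)T})$. We close this gap in the leading term. Given any $H\ge\max\{1,\spn(v^\ast)\}$, our algorithm has regret $\tO(d\sqrt{\Var}+d^4H)$, where $\Var$ is the cumulative variance of $v^\ast$ along the trajectory. This is at most $\tO(d\sqrt{\spn(v^\ast)T}+d^4H)$, and the optimal leading term can also be attained without knowing the span. The algorithm uses $\tO(AT^2)$ operations for $A$ actions, whatever the size of the state space. It builds a decreasing value estimate from levels of increasing precision, and updates the coarse levels so rarely that the cost of uniform convergence affects only the lower order term.
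\end{abstract}

\section{Introduction}

In reinforcement learning (RL) with the average-reward criterion, an agent follows a single unending trajectory and is judged by its reward per step. This is the natural model for systems that are never reset, such as queues and communication networks. A mistake may take many steps to repair, and the cost of repairing it is measured by the span $\spn(v^\ast)$ of the optimal bias function.

For tabular Markov decision processes (MDPs) with $S$ states and $A$ actions, the minimax regret is understood. A line of work beginning with Auer et al.~\cite{auer08} reached the optimal rate $\tO(\sqrt{\spn(v^\ast)SAT})$ \cite{zhangji}, then did so efficiently and without knowing the span \cite{boone}, and recently refined it to a variance-dependent bound \cite{zamir}. The optimal rate is also known for linear mixture MDPs \cite{wu,chae}. All of these algorithms plan with an estimate of the transition kernel.

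In a linear MDP \cite{jin} the kernel has too many degrees of freedom to be estimated, and less is known. Wei et al.~\cite{wei} obtained regret $\tO(\spn(v^\ast)\sqrt{d^3T})$ with an intractable algorithm. Hong et al.~\cite{hong} matched it in time polynomial in the number of states. Hong and Tewari~\cite{ht} removed the dependence on the number of states, and proposed saving a factor $\sqrt d$ in the regret as future work. To our knowledge the rate has not been improved since \cite{wei}. It exceeds the lower bound of Wu et al.~\cite{wu} by a factor $\sqrt{d\cdot\spn(v^\ast)}$, which leaves the following question.
\begin{quote}
\textit{Is regret $\tO(d\sqrt{\spn(v^\ast)T})$ achievable in average-reward linear MDPs, and can it be achieved efficiently and without knowledge of the span?}
\end{quote}
We show that the answer is yes, up to an additive term that depends on $T$ only logarithmically (Theorem~\ref{thm:main} and Corollary~\ref{cor:free}). Our bound also adapts to the variance of the transitions. It rests on two techniques.

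\paragraph{Multi-Level Clipping}
We build the value estimate from levels, where level $\ell$ may correct the previous level by $\mathcal O(2^{-\ell}H)$ and is updated only $\tO(d2^\ell)$ times. The estimate may involve polynomially many backups in total, but $\tO(d^2H/\eta)$ parameters describe it to precision $\eta$.

\paragraph{Comparison Along the Past Trajectory}
We show that an exact backup of the current estimate differs from $v^\ast$ by a function that is nearly a martingale along the trajectory already observed. This bounds the variance of the difference on the data, although the difference itself need not be small.

\begin{table}[t]
\centering\small
\caption{Regret for average-reward linear MDPs under the Bellman optimality equation. We write $h=\spn(v^\ast)$ and take $h\ge1$. Efficient means time polynomial in $T,A,d$ and independent of $S$.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
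\toprule
Algorithm & Regret $\tO(\cdot)$ & Efficient\\
\midrule
FOPO \cite{wei} & $h\sqrt{d^3T}$ & no\\
OLSVI.FH \cite{wei} & $\sqrt h\,(dT)^{3/4}$ & yes\\
LOOP \cite{loop} & $\sqrt{h^3d^3T}$ & no\\
$\gamma$-LSCVI-UCB \cite{hong} & $h\sqrt{d^3T}$ & no\\
$\gamma$-DC-LSCVI-UCB \cite{ht} & $h\sqrt{d^3T}$ & yes\\
\textbf{Theorem~\ref{thm:main}} (span known) & $d\sqrt{hT}+h\min\{d^4,\sqrt{d^3T}\}$ & yes\\
\textbf{Corollary~\ref{cor:free}} (span unknown) & $d\sqrt{hT}+d^6h^2$ & yes\\
\midrule
Lower bound \cite{wu} & $\Omega(d\sqrt{hT})$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Table~\ref{tab} lists the results for our setting. The closest is that of Hong and Tewari~\cite{ht}, reviewed in Section~\ref{sec:prev}. The lower bound in \cite{wu} holds for both linear and linear mixture MDPs. It is stated for the diameter, which upper bounds the span.

\paragraph{Episodic linear MDPs}
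He et al.~\cite{he23} and Agarwal et al.~\cite{voql} attain the minimax rate in the episodic setting, and Zhao et al.~\cite{zhao26} give a variance-dependent refinement. Like these works, we keep the value estimates monotone and split the regression noise into the noise of the optimal value function and a remainder. Both ideas appear in Azar et al.~\cite{azar}. Our count of updates uses the observation of Zhang et al.~\cite{zhang24} that the feature dimension bounds the total variation of a monotone sequence of value functions.

\paragraph{Layered regression}
Sorting samples into layers by their uncertainty goes back to Auer~\cite{auer02}, and was used for linear MDPs in \cite{flute}. Our layers and regression weights are a rescaling of those in the SAVE algorithm of Zhao et al.~\cite{save}. What we add is the clipping between levels and the rule for updating them.

\paragraph{Unknown span and gain}
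Zamir et al.~\cite{zamir} prove the tabular counterpart of our bound. We follow them in removing knowledge of the span by letting the clipping range grow as $\sqrt T$. Learning against a prescribed gain, which we use as a subroutine, has been studied in tabular MDPs under the name of satisficing \cite{satisficing}.

\section{Preliminaries}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. Maximum and minimum are $\vee$ and $\wedge$, and $x^\pm=(\pm x)\vee0$. We set $\Clip(x;a,b)=(x\vee a)\wedge b$ and $\spn(f)=\sup f-\inf f$. Operations on functions are pointwise. The notation $\tO$ hides powers of $\log(T/\delta)$, where $\delta$ is the failure probability.

\subsection{Infinite-Horizon Average-Reward RL}

An MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A<\infty$ actions, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and an unknown kernel $P$. At step $t$ the learner sees $s_t$, plays $a_t$, and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. All functions below are measurable, and $[Pf](s,a)$ is the mean of $f$ under $P(\cdot\mid s,a)$. We make the same structural assumption as \cite{wei,hong,ht}.

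\begin{assumption}[Bellman optimality equation]\label{as:bellman}
There are a number $J^\ast$ and a bounded function $v^\ast$ such that $J^\ast+v^\ast(s)=\max_a\{r(s,a)+[Pv^\ast](s,a)\}$ for every $s\in\mathcal S$.
\end{assumption}

Then $J^\ast\in[0,1]$ is the optimal gain, and the regret is $R_T=\sum_{t=1}^T(J^\ast-r_t)$ with $r_t=r(s_t,a_t)$. We shift $v^\ast$ so that $\inf v^\ast=0$, and abbreviate
\[
P_tf=[Pf](s_t,a_t),\qquad \xi_t(f)=f(s_{t+1})-P_tf,\qquad \V_tf=P_t(f^2)-(P_tf)^2 .
\]
The suboptimality of step $t$ and the cumulative variance are
\begin{equation}\label{eq:gap}
g_t=J^\ast+v^\ast(s_t)-r_t-P_tv^\ast\ge0,\qquad \Var=\sum_{t=1}^T\V_tv^\ast .
\end{equation}

\subsection{Linear MDPs}

\begin{assumption}[Linear MDP \cite{jin}]\label{as:linear}
There are a known map $\ph:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\ph(s,a)\|_2\le1$ and an unknown vector $\mu$ of $d$ signed measures such that $P(\cdot\mid s,a)=\langle\ph(s,a),\mu(\cdot)\rangle$. For every bounded $f$, the vector $w(f)=\int f\,d\mu$ satisfies $\|w(f)\|_2\le\sqrt d\,\|f\|_\infty$.
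\end{assumption}

The last condition is the usual normalization, in the form in which \cite{ht} use it. We do not need the reward to be linear. We have $Pf=\langle\ph,w(f)\rangle$, and taking $f\equiv1$ shows that $\|\ph(s,a)\|_2\ge1/\sqrt d$.

\subsection{Previous Work}\label{sec:prev}

Hong and Tewari~\cite{ht} run optimistic least squares value iteration on a discounted approximation of the problem. They clip each value function to an interval of length $H=2\,\spn(v^\ast)$. They also clip each action value against estimates from earlier steps, so that successive plans stay close. Their confidence radius is $\tO(Hd)$. The factor $H$ comes from bounding the noise by its range, and the factor $d$ from covering a class of value functions with $\mathcal O(d^2)$ parameters.

In the episodic setting both losses can be avoided by taking the minimum of all backups computed so far \cite{he23}. The minimum has a small covering number there, because one backward sweep solves the planning problem and only logarithmically many sweeps in $T$ are needed. With an infinite horizon, the value function is backed up against itself. A backup may lower it by only $T^{-1/2}$, so the number of backups in the minimum can grow polynomially in $T$, and a single covering argument is too costly. Our algorithm also clips one estimate against another, but it does so across scales of precision.

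\section{Algorithm Design and Analysis}

Our algorithm, \emph{Multi-Level Least Squares Clipped Value Iteration} (ML-LSCVI), is Algorithm~\ref{alg:outer}. Its inputs are $T\ge2$, $\delta\in(0,1)$ and $H\ge1\vee\spn(v^\ast)$. Let
\[
\iota=5\log(T/\delta),\qquad \beta_0=c_\beta\,\iota^5H\min\{d^3,\sqrt{dT}\},
\]
where $c_\beta$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $c_\beta$. If $d\beta_0>T$, the bound we aim for follows from $R_T\le T$, and the algorithm may act arbitrarily. We therefore assume $d\beta_0\le T$. This forces $T\ge d^3$, and hence
\begin{equation}\label{eq:regime}
c_\beta\,\iota^5d^2H\le\beta_0\le T/d .
\end{equation}

\subsection{Planning with a Target Gain}

We do not use discounting. Time is divided into \emph{trials}, each with a fixed guess $J$ of the gain and a fixed confidence radius $\beta$. A trial keeps an upper estimate $U(s,a)$ of the expected value of the next state, and acts greedily for $r+U$. Its value function is $V=\Gamma U$, where
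\[
[\Gamma U](s)=\Clip\Big(\max_a\{r(s,a)-J+U(s,a)\};\,0,\,H\Big).
\]
A trial has three possible outcomes. It returns \textsc{High} if the unclipped value of the current state is negative, which will imply $J>J^\ast$. It returns \textsc{Done} if it lasts long enough to show that $J$ is not much larger than $J^\ast$. It returns \textsc{Noisy} if the observed prediction errors are too large for the radius $\beta$. Algorithm~\ref{alg:outer} uses the outcomes to bisect on $J$ and to double $\beta$.

Trials share no data. Within a trial we number the steps from $1$, so $s_1$ is the state in which the trial begins.

\begin{algorithm}[t]
\caption{ML-LSCVI}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $J_-\gets0$, $J_+\gets1$, $\beta\gets\beta_0$.
\WHILE{fewer than $T$ steps have been played}
\STATE $\Delta\gets J_+-J_-$ and $G\gets160\,d\iota^2\beta$.
\STATE $J\gets(J_-+J_+)/2$ if $\Delta>1/T$, and $J\gets J_-$ otherwise.
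\STATE Run $\textsc{Trial}(J,\beta,\lceil4G/\Delta\rceil)$, with $4G/0=\infty$. Halt once $T$ steps have been played in total.
\STATE On \textsc{High} set $J_+\gets J$. On \textsc{Done} set $J_-\gets J-\Delta/4$. On \textsc{Noisy} set $\beta\gets2\beta$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Trial}(J,\beta,n_{\max})$}\label{alg:trial}
\begin{algorithmic}[1]
\STATE For $\ell\in[L]$: $\Psi_\ell\gets\emptyset$, $\Lambda_\ell\gets I$, $M_\ell\gets I$, $F_\ell\gets\beta\|\ph\|_2$. Define $U,V$ by \eqref{eq:levels}.
\FOR{$t=1,\dots,n_{\max}$}
\LOOP
\STATE $a_t\gets\argmax_a\{r(s_t,a)+U(s_t,a)\}$, with ties broken in a fixed order. $\ph_t\gets\ph(s_t,a_t)$.
\STATE \textbf{if} $r(s_t,a_t)-J+U(s_t,a_t)<0$ \textbf{then return} \textsc{High}.
\STATE $\ell_t\gets$ the least $\ell\in[L]$ with $\|\ph_t\|_{\Lambda_\ell^{-1}}>\kappa_\ell$, or $L+1$ if there is none.
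\STATE $\ell\gets$ the least level in $[\ell_t-1]$ with $F_\ell(s_t,a_t)>\langle\ph_t,\hw_\ell(V)\rangle+\frac78\eta_\ell$. If there is none, \textbf{exit loop}.\label{ln:test}
\STATE \textbf{if} $\|\ph_t\|_{M_\ell}>2\kappa_\ell$ \textbf{then} $\Sigma\gets M_\ell-\Lambda_\ell^{-1}$, $u\gets\Sigma\ph_t/\|\ph_t\|_\Sigma$, $M_\ell\gets M_\ell-uu^\top$.\label{ln:sr1}
\STATE $F_\ell\gets F_\ell\wedge\big(\langle\ph,\hw_\ell(V)\rangle+\beta\|\ph\|_{M_\ell}\big)$. Then redefine $U,V$ by \eqref{eq:levels}.\label{ln:refresh}
\ENDLOOP
\STATE $(U^t,V^t)\gets(U,V)$. Play $a_t$ and observe $s_{t+1}$.
\STATE \textbf{if} $\ell_t\le L$ \textbf{then} $\omega_t\gets\kappa_{\ell_t}/\|\ph_t\|^2_{\Lambda_{\ell_t}^{-1}}$, $\Psi_{\ell_t}\gets\Psi_{\ell_t}\cup\{t\}$, $\Lambda_{\ell_t}\gets\Lambda_{\ell_t}+\omega_t\ph_t\ph_t^\top$.
\STATE $\TD_t\gets\sum_{\tau\le t}(V^\tau(s_{\tau+1})-U^\tau(s_\tau,a_\tau))^2$.
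\STATE \textbf{if} $\TD_t>\beta^2/(320\iota)$ \textbf{then return} \textsc{Noisy}.
\ENDFOR
\STATE \textbf{return} \textsc{Done}.
\end{algorithmic}
\end{algorithm}

\subsection{Multi-Level Clipped Value Iteration}

Algorithm~\ref{alg:trial} describes a trial. The number of levels, the precision of level $\ell$ and its uncertainty threshold are
\[
L=1\vee\Big\lceil\log_2\frac{HT}{d\beta}\Big\rceil,\qquad \eta_\ell=2^{-\ell}H,\qquad \kappa_\ell=\frac{\eta_\ell}{8\beta}.
\]
Each sample is given to the first level at which it is uncertain. From its samples $\Psi_\ell$, level $\ell$ estimates $w(f)$ by
\[
\hw_\ell(f)=\Lambda_\ell^{-1}\sum_{t\in\Psi_\ell}\omega_t\ph_tf(s_{t+1}),\qquad \Lambda_\ell=I+\sum_{t\in\Psi_\ell}\omega_t\ph_t\ph_t^\top .
\]
The level also keeps a function $F_\ell$, which is a minimum of optimistic backups of the form $\langle\ph,w\rangle+\beta\|\ph\|_M$. We call these its \emph{pieces}. The levels are combined by
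\begin{equation}\label{eq:levels}
U_0\equiv H,\qquad U_\ell=\Clip(F_\ell;\,U_{\ell-1}-\eta_{\ell-1},\,U_{\ell-1}),\qquad U=U_L,\qquad V=\Gamma U .
\end{equation}
Thus the first $\ell$ levels determine $V$ to within $2\eta_\ell$.

A \emph{pass} is one iteration of the inner loop, and a \emph{refresh} of level $\ell$ is an execution of Lines~\ref{ln:sr1}--\ref{ln:refresh}. The matrix $M_\ell$ is a lazy upper bound on $\Lambda_\ell^{-1}$. It is maintained by the symmetric rank-one update of quasi-Newton methods \cite{nocedal}, so that all bonus matrices of a level share $\tO(d^2)$ parameters.

\begin{lemma}\label{lem:basic}
The following hold in every trial, on every sample path.
\begin{enumerate}[label=(\roman*),nosep]
\item $|U|\le H$. The functions $U$ and $V$ never increase, and a refresh of level $\ell$ changes $V$ by at most $\eta_{\ell-1}$ at every state.
\item $\beta_0\le\beta\le HT$, $L\le\iota$, $T\eta_L\le d\beta$, and $1\le1/\kappa_\ell\le16(\frac\beta H\vee\frac Td)\le16T$.
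\item $\det\Lambda_\ell\le2^{d\iota}$ and $|\Psi_\ell|\le d\iota/\kappa_\ell$.
\item $\Lambda_\ell^{-1}\preceq M_\ell\preceq I$. The matrix $M_\ell$ changes at most $d\iota$ times, each time with $\|u\|_2\le1$.
\item Initially $F_\ell\ge H$ and $U\equiv H$. The trial plays at least one step, and each step has finitely many passes.
\end{enumerate}
\end{lemma}

Call a pass \emph{accurate} if, when it begins,
\begin{equation}\label{eq:accurate}
\|\hw_\ell(V)-w(V)\|_{\Lambda_\ell}\le\beta\qquad\text{for all }\ell\in[L].
\end{equation}
A \emph{clean moment} is the beginning of a pass, or the end of the trial, such that all earlier passes of the trial were accurate. Let $e_t=U^t(s_t,a_t)-P_tV^t$ be the error of the estimate used at step $t$.

\begin{lemma}\label{lem:refresh}
At a clean moment after $n$ steps:
\begin{enumerate}[label=(\roman*),nosep]
\item $U\ge PV$, and every piece has $\|w\|_2\le2\beta$.
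\item Level $\ell$ has been refreshed at most $d\iota+4d2^\ell$ times.
\item $0\le e_t\le H$ for $t\le n$, $\ \sum_{t\le n}e_t\le17d\iota^2\beta$, and $\sum_{t<n}\|V^t-V^{t+1}\|_\infty\le10dH\iota$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:vi}. By part (ii), the number of parameters of level $\ell$ times the size of its correction is $\tO(d^2H)$, for every $\ell$.

\subsection{Regret Analysis}

We outline the analysis here and give the remaining proofs in Appendix~\ref{app:regret}. Let $\mathcal E$ be the concentration event of Lemma~\ref{lem:event}, which has probability at least $1-\delta/2$. Call a trial \emph{valid} if $J^\ast\in[J_-,J_+]$ when it starts. Define
\[
c_t=(r_t-J+U^t(s_t,a_t)-H)^+,\qquad y_t=g_t+c_t+(J-J^\ast)^+ .
\]
The three parts of $y_t$ are the suboptimality of the action, the value lost to clipping, and the excess of the target gain. Their sum is controlled by the budget $G=160d\iota^2\beta$.

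\begin{lemma}\label{lem:online}
On $\mathcal E$, at a clean moment after $n$ steps of a valid trial,
\[
\sum_{t\le n}\Big(y_t+\frac{\V_t(V^t-v^\ast)}{2H}\Big)\le G+9n(J^\ast-J)^+\le20G .
\]
\end{lemma}

This lemma concerns the functions $V^t$ used in the past, whereas the regression applies the \emph{current} function $V$ to all past transitions. To connect the two, let $\underline V=\Gamma(PV)$ be the exact backup of $V$, and write
\begin{equation}\label{eq:split}
V=v^\ast-D+\rho,\qquad D=v^\ast-\underline V,\qquad \rho=V-\underline V .
\end{equation}
However complicated $V$ is, the single vector $w(V)\in\mathbb R^d$ determines $D$.

\begin{lemma}[Comparison along the past trajectory]\label{lem:compare}
At a clean moment after $n$ steps, $\rho\ge0$, and $P_tD-D(s_t)\ge P_t\rho-y_t$ for every $t\le n$.
\end{lemma}
\begin{proof}
Since $U\ge PV$ and $\Gamma$ is monotone, $\rho\ge0$. Since $V\le V^t$ and $e_t\ge0$, we have $P_tV\le U^t(s_t,a_t)$. Hence
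\[
\underline V(s_t)\ge(r_t-J+P_tV)\wedge H\ge r_t-J+P_tV-c_t .
\]
Subtracting $P_t\underline V$ gives $\underline V(s_t)-P_t\underline V\ge r_t-J-c_t+P_t\rho$. Now add the identity $P_tv^\ast-v^\ast(s_t)=J^\ast-r_t-g_t$.
\end{proof}

So the bounded sequence $D(s_t)$ has total downward drift $\mathcal O(G)$. It follows that its total upward drift, and with it $\sum_tP_t\rho$, is $\tO(G)$, and that its total variance is $\tO(HG)$. We then split $\rho$ into one nonnegative increment per level and apply a Bernstein bound to each. The regression noise of $\rho-D$ comes out as $\tO(\sqrt{d^2HG}+d^2H)$. Since $G=\tO(d\beta)$, this is less than $\beta$ once $\beta$ exceeds $d^3H$ by logarithmic factors. The remaining noise is that of the fixed function $v^\ast$, which needs no covering. An induction over passes gives the following.

\begin{lemma}[Concentration]\label{lem:conc}
On $\mathcal E$, every pass of a valid trial is accurate.
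\end{lemma}

\begin{lemma}[Outcomes]\label{lem:outcomes}
On $\mathcal E$, a valid trial that ends after $n$ steps satisfies the following.
\begin{enumerate}[label=(\roman*),nosep]
\item If it returns \textup{\textsc{High}}, then $J>J^\ast$.
\item If it returns \textup{\textsc{Done}}, then $J^\ast\ge J-\Delta/4$.
\item If it returns \textup{\textsc{Noisy}}, then $\beta^2\le1920\,\iota\sum_{t\le n}\V_tv^\ast$.
\end{enumerate}
\end{lemma}

Now number the steps of the whole run from $1$ to $T$. By \eqref{eq:gap},
\begin{equation}\label{eq:decomp}
R_T=\underbrace{\textstyle\sum_{t=1}^Tg_t}_{(a)}+\underbrace{\textstyle\sum_{t=1}^T(P_tv^\ast-v^\ast(s_{t+1}))}_{(b)}+\underbrace{v^\ast(s_{T+1})-v^\ast(s_1)}_{(c)} .
\end{equation}
Lemma~\ref{lem:outcomes} implies that there are $\mathcal O(\iota)$ trials, all valid and all with $\beta=\mathcal O(\beta_0+\sqrt{\iota\Var})$. Each contributes at most $20G$ to $(a)$. Term $(b)$ is a martingale with variance $\Var$, and $(c)\le H$. This leads to the main result.

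\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:bellman} and~\ref{as:linear} hold. Let $T\ge2$, $\delta\in(0,1)$, $H\ge1\vee\spn(v^\ast)$ and $\iota=5\log(T/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:outer} satisfies
\[
R_T\le\mathcal O\Big(\iota^{7/2}\,d\sqrt{\min\{\Var,\ \spn(v^\ast)T\}}\;+\;\iota^8H\min\{d^4,\sqrt{d^3T}\}\Big).
\]
\end{theorem}

Take $H=\spn(v^\ast)\ge1$. Up to logarithmic factors, the bound is never worse than that of \cite{ht}, and it matches the lower bound of \cite{wu} for $T\ge d^6\spn(v^\ast)$. For deterministic transitions it is polylogarithmic in $T$. Since $H$ does not appear in the leading term, we can also afford to overestimate the span.

\begin{corollary}\label{cor:free}
Under Assumptions~\ref{as:bellman} and~\ref{as:linear}, run Algorithm~\ref{alg:outer} with $H=1\vee(\sqrt T/d^3)$, and let $h=1\vee\spn(v^\ast)$. With probability at least $1-\delta$, we have $R_T\le\tO(d\sqrt{hT}+d^6h^2)$.
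\end{corollary}
\begin{proof}
If $h\le H$, apply Theorem~\ref{thm:main} and use $d^4H\le d^4+d\sqrt T$. Otherwise $R_T\le T<d^6h^2$.
\end{proof}

\subsection{Computational Complexity}

The algorithm needs $U$ and $V$ only at states visited in the current trial. We store $F_\ell(s,a)$ for these states, for all actions and levels, and maintain $\Lambda_\ell^{-1}$ by the Sherman--Morrison formula. On $\mathcal E$, Lemma~\ref{lem:refresh}(ii) bounds the number of pieces in a trial by $\mathcal O(d\iota^2+d2^L)=\tO(d+HT/\beta)$.

Each piece is evaluated once at each of at most $(T+1)A$ stored pairs, at cost $\mathcal O(d^2)$ per pair. After a refresh, recomputing the stored values of $U,V$ and all the vectors $\hw_\ell(V)$ costs $\tO(TA+Td+d^2)$. The remaining work is $\tO(A+d^2)$ per pass. Summing over the $\mathcal O(\iota)$ trials, the number of arithmetic operations on $\mathcal E$ is
\[
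\tO\big(Ad^2T\,(d+HT/\beta_0)\big)\le\tO(AT^2),
\]
by \eqref{eq:regime} and $T\ge d^3$. For comparison, the algorithm of \cite{ht} uses $\mathcal O(Ad^2T^3)$ operations.

\section{Conclusion}

For large $T$, the minimax regret of average-reward linear MDPs is $d\sqrt{\spn(v^\ast)T}$ up to logarithmic factors, and an efficient algorithm attains it without knowing the span. We have not optimized the constants or the powers of the logarithm, and we do not know the right power of $d$ in the additive term $d^4H$. It also remains open whether the optimal rate can be attained in time linear in $T$.

\appendix

\section{Concentration Inequalities}

Let $(\mathcal F_t)$ be a filtration and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The first lemma is a dimension-free Bernstein inequality. Its proof is the argument of Pinelis~\cite{pinelis}, with a contraction allowed at each step.

\begin{lemma}\label{lem:pinelis}
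Let $Z_0=0$ and $Z_t=K_tZ_{t-1}+X_t$ in a Euclidean space. Suppose that $K_t$ is an $\mathcal F_t$-measurable matrix of operator norm at most $1$, and that $X_t$ is $\mathcal F_{t+1}$-measurable with $\E_tX_t=0$ and $\|X_t\|_2\le B$. Fix $\theta\in(0,1/B]$ and $x>0$. With probability at least $1-2e^{-x}$, for all $n$,
\[
\|Z_n\|_2\le\theta\sum_{t\le n}\E_t\|X_t\|_2^2+x/\theta .
\]
\end{lemma}
\begin{proof}
The function $\Phi(z)=\cosh\|z\|_2$ is smooth. The eigenvalues of its Hessian are $\cosh\|z\|_2$ and $\sinh\|z\|_2/\|z\|_2$, both at most $\Phi(z)$. For $\|y\|_2\le1$ and $\lambda\in[0,1]$ we have $\Phi(z+\lambda y)\le e^\lambda\Phi(z)$. Since $\int_0^1(1-\lambda)e^\lambda d\lambda\le1$, Taylor's formula gives
\[
\Phi(z+y)\le\Phi(z)(1+\|y\|_2^2)+\langle\nabla\Phi(z),y\rangle .
\]
Take $z=\theta K_tZ_{t-1}$ and $y=\theta X_t$, and note that $\Phi(z)\le\Phi(\theta Z_{t-1})$. It follows that $\Phi(\theta Z_n)\exp(-\theta^2\sum_{t\le n}\E_t\|X_t\|_2^2)$ is a nonnegative supermartingale started at $1$. By Ville's inequality it stays below $e^x/2$ with probability at least $1-2e^{-x}$. Finally, $\Phi(z)\ge e^{\|z\|_2}/2$.
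\end{proof}

The next lemma is a form of the law of total variance argument (compare \cite{azar,zamir}).

\begin{lemma}\label{lem:drift}
Let $Y_t$ be $\mathcal F_t$-measurable and $Y_t'$ be $\mathcal F_{t+1}$-measurable, all with values in a fixed interval of length $B>0$. Let $m_t=\E_tY_t'-Y_t$, and let $\sigma_t^2$ be the variance of $Y_t'$ given $\mathcal F_t$. Fix $x\ge1$. With probability at least $1-2e^{-x}$, for all $n$,
\[
\sum_{t\le n}\Big(m_t^++\frac{\sigma_t^2}B\Big)\le8\sum_{t\le n}m_t^-+8\sum_{t<n}(Y_t'-Y_{t+1})^++70Bx .
\]
\end{lemma}
\begin{proof}
By shifting and scaling, assume that the interval is $[0,1]$. On it, $\psi(y)=(1+y)^2$ has values in $[1,4]$ and derivative in $[2,4]$. Therefore
\begin{gather*}
\E_t\psi(Y_t')-\psi(Y_t)=\sigma_t^2+\psi(Y_t+m_t)-\psi(Y_t)\ge\sigma_t^2+2m_t^+-4m_t^-,\\
\sum_{t\le n}\big(\psi(Y_t')-\psi(Y_t)\big)\le3+4\sum_{t<n}(Y_t'-Y_{t+1})^+ .
\end{gather*}
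The differences $\E_t\psi(Y_t')-\psi(Y_t')$ are bounded by $3$ and have conditional variance at most $16\sigma_t^2$. By Lemma~\ref{lem:pinelis} with $K_t=1$ and $\theta=1/32$, their sum is at most $\frac12\sum_{t\le n}\sigma_t^2+32x$. Combining the three bounds,
\[
\sum_{t\le n}\big(\tfrac12\sigma_t^2+2m_t^+\big)\le4\sum_{t\le n}m_t^-+4\sum_{t<n}(Y_t'-Y_{t+1})^++3+32x .
\]
Multiplying by $2$ gives the claim.
\end{proof}

Now fix a trial and condition on the history at its start, so that $J$ and $\beta$ are constants. Let $\mathcal F_t$ be the history up to the observation of $s_t$. It determines whether step $t$ is played, as well as $a_t,\ell_t,\omega_t,U^t$ and $V^t$. All processes are stopped when the trial ends, and ``for all $n$'' refers to the steps that it plays. With $\Psi_\ell$ and $\Lambda_\ell$ taken after $n$ steps, define the seminorm
\[
N_n(f)=\max_{\ell\in[L]}\Big\|\sum_{t\in\Psi_\ell}\omega_t\ph_t\xi_t(f)\Big\|_{\Lambda_\ell^{-1}} .
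\]
A step $t$ enters $\Psi_\ell$ only if $\|\ph_t\|_{\Lambda_\ell^{-1}}>\kappa_\ell$, and $\Lambda_\ell$ only grows. So from then on
\begin{equation}\label{eq:weights}
\omega_t\le1/\kappa_\ell,\qquad\|\omega_t\ph_t\|_{\Lambda_\ell^{-1}}\le1 .
\end{equation}
In particular $N_n(f)\le2T\|f\|_\infty$.

\begin{lemma}\label{lem:fixed}
Fix $f$ with $\spn(f)\le B$, and fix $\theta\in(0,1/B]$ and $x>0$. Each of the following holds for all $n$ with probability at least $1-2Le^{-x}$:
\[
\text{(i)}\quad N_n(f)\le\theta\sum_{t\le n}\V_tf+x/\theta,\qquad\qquad\text{(ii)}\quad N_n(f)\le B\sqrt{(d\iota+2x)/\kappa_L}.
\]
\end{lemma}
\begin{proof}
We treat one level $\ell$ and take a union bound. Let $\Lambda_{\ell,t}$ be its matrix after $t$ steps. Put $\omega_t'=\omega_t$ if $\ell_t=\ell$, and $\omega_t'=0$ otherwise.

For (i), apply Lemma~\ref{lem:pinelis} with $K_t=\Lambda_{\ell,t}^{-1/2}\Lambda_{\ell,t-1}^{1/2}$ and $X_t=\Lambda_{\ell,t}^{-1/2}\omega_t'\ph_t\xi_t(f)$. Then $Z_n=\Lambda_{\ell,n}^{-1/2}\sum_{t\le n}\omega_t'\ph_t\xi_t(f)$, and $\|X_t\|_2\le|\xi_t(f)|\le B$ by \eqref{eq:weights}.

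For (ii) we use \cite[Theorem~1]{abbasi}. It states that for predictable vectors $z_t$, conditionally $\sigma$-subgaussian noise $\varepsilon_t$ and $\Lambda=I+\sum_{t\le n}z_tz_t^\top$, with probability at least $1-e^{-x}$ we have $\|\sum_{t\le n}z_t\varepsilon_t\|_{\Lambda^{-1}}^2\le\sigma^2(\log\det\Lambda+2x)$ for all $n$. Take $z_t=\sqrt{\omega_t'}\,\ph_t$, $\varepsilon_t=\sqrt{\omega_t'}\,\xi_t(f)$ and $\sigma^2=B^2/\kappa_L$, and use Lemma~\ref{lem:basic}(iii).
\end{proof}

Appendix~\ref{app:cover} defines function classes $\mathcal G_0,\dots,\mathcal G_L$, which are fixed once $J$ and $\beta$ are. The class $\mathcal G_0$ will contain $D$, and $\mathcal G_\ell$ will contain the $\ell$-th increment of $\rho$. Put
\[
\epsilon=\frac{\beta}{720G}=\frac1{115200\,d\iota^2},\qquad m_t(f)=P_tf-f(s_t),\qquad\overline\TD_n=\sum_{t\le n}(\V_tV^t+e_t^2).
\]

\begin{lemma}\label{lem:event}
Let $\mathcal E$ be the event that the following hold in every trial, for all $n$. Then $\Pr(\mathcal E)\ge1-\delta/2$.
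\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=3em]
\item $N_n(v^\ast)\le\frac{8\iota}\beta\sum_{t\le n}\V_tv^\ast+\frac\beta8$.
\item The inequality of Lemma~\ref{lem:drift} holds for $Y_t=(V^t-v^\ast)(s_t)$ and $Y_t'=(V^t-v^\ast)(s_{t+1})$, with $B=2H$ and $x=\iota$.
\item $|\TD_n-\overline\TD_n|\le\frac12\overline\TD_n+8H^2\iota$.
\item $N_n(f)+\epsilon\sum_{t\le n}m_t(f)^+\le8\epsilon\sum_{t\le n}m_t(f)^-+CHd^2\iota^2/\epsilon$ for all $f\in\mathcal G_0$.
\item $N_n(f)\le\epsilon\sum_{t\le n}P_tf+CHd^2\iota^2/\epsilon$ for all $\ell\in[L]$ and $f\in\mathcal G_\ell$.
\item $N_n(f)\le CHd\iota\sqrt{2^{-\ell}/\kappa_L}$ for all $0\le\ell\le L$ and $f\in\mathcal G_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a trial. Item (E1) is Lemma~\ref{lem:fixed}(i) with $\theta=8\iota/\beta\le1/H$ and $x=\iota$. Item (E2) is Lemma~\ref{lem:drift}. The $t$-th term of $\TD_n$ is $(\xi_t(V^t)-e_t)^2\in[0,4H^2]$. Its conditional mean is $\V_tV^t+e_t^2$, and its conditional variance is at most $4H^2$ times that mean. So (E3) is Lemma~\ref{lem:pinelis} with $K_t=1$, $\theta=1/(8H^2)$ and $x=\iota$.

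For the other items let $B_\ell=2^{1-\ell}H$ and $x_\ell=37d^2\iota^22^\ell$, so that $B_\ell x_\ell=74Hd^2\iota^2$ for every $\ell$. By Lemma~\ref{lem:cover}, members of $\mathcal G_\ell$ have span at most $B_\ell$, and $\mathcal G_\ell$ has a $1/T$-net $\mathcal C_\ell\subseteq\mathcal G_\ell$ with $|\mathcal C_\ell|e^{-x_\ell}\le e^{-\iota}$. Applying Lemma~\ref{lem:fixed} to each $f\in\mathcal C_\ell$, with $\theta=\epsilon/B_\ell$ and $x=x_\ell$, gives
\begin{equation}\label{eq:net}
N_n(f)\le\epsilon\sum_{t\le n}\frac{\V_tf}{B_\ell}+\frac{74Hd^2\iota^2}\epsilon,\qquad N_n(f)\le B_\ell\sqrt{3x_\ell/\kappa_L}.
\end{equation}
The second bound is (E6) on the net. For $\ell\ge1$ we have $0\le f\le B_\ell$, so $\V_tf\le B_\ell P_tf$, and the first bound gives (E5) on the net. For $f\in\mathcal C_0$ we also apply Lemma~\ref{lem:drift} with $Y_t=f(s_t)$, $Y_t'=f(s_{t+1})$ and $x=x_0$:
\[
\sum_{t\le n}\Big(m_t(f)^++\frac{\V_tf}{B_0}\Big)\le8\sum_{t\le n}m_t(f)^-+70B_0x_0 .
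\]
Multiplying by $\epsilon$ and adding the first bound of \eqref{eq:net} gives (E4) on the net.

Changing $f$ by $1/T$ in the supremum norm changes each of $N_n(f)$, $\sum_tm_t(f)^\pm$ and $\sum_tP_tf$ by at most $2$. These errors are absorbed in $C$, because $H\ge1$, $\epsilon\le1$ and $2^{-\ell}/\kappa_L\ge1$. So (E4)--(E6) hold on the whole classes.

The conditional failure probability of one trial is at most $16L^2e^{-\iota}$. There are at most $T$ trials by Lemma~\ref{lem:basic}(v), and $L\le\iota\le T$. The total is at most $16T^3(\delta/T)^5\le\delta/2$, since $T\ge c_\beta$ by \eqref{eq:regime}.
\end{proof}

\section{Multi-Level Clipped Value Iteration}\label{app:vi}

We use repeatedly that $\vee$, $\wedge$, $\Clip$ and $\Gamma$ are nondecreasing in each argument. If every argument changes by at most $\varepsilon$, their values also change by at most $\varepsilon$.

\subsection{Proof of Lemma~\ref{lem:basic}}

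(i) By \eqref{eq:levels}, $H\ge U\ge H-\sum_{\ell\ge0}\eta_\ell=-H$. Each $F_\ell$ never increases, so neither do $U$ and $V$. A refresh of level $\ell$ leaves $U_{\ell-1}$ unchanged and keeps $U_\ell$ in $[U_{\ell-1}-\eta_{\ell-1},U_{\ell-1}]$. So $U_\ell$ changes by at most $\eta_{\ell-1}$, and the same follows for $U_{\ell+1},\dots,U_L$ and $V$.

(ii) We have $\beta_0\le HT$ by \eqref{eq:regime}. The radius is doubled only when $\beta^2/(320\iota)<\TD_t\le4H^2T$. The doubled radius is then at most $H\sqrt{5120\,\iota T}\le HT$. The other claims follow from $HT/(d\beta)\le2^L\le2\vee\frac{2HT}{d\beta}$ and $1/\kappa_\ell=8\beta2^\ell/H$.

(iii) By \eqref{eq:weights} and (ii), $\det\Lambda_\ell\le(1+16T^2)^d\le T^{3d}\le2^{d\iota}$. Each sample multiplies the determinant by $1+\omega_t\|\ph_t\|_{\Lambda_\ell^{-1}}^2=1+\kappa_\ell\ge2^{\kappa_\ell}$. Hence $\kappa_\ell|\Psi_\ell|\le d\iota$.

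(iv) The matrix inequalities hold initially, and adding a sample preserves them. Consider an update $M'=M_\ell-uu^\top$. Here $\ell<\ell_t$, so $\|\ph_t\|_{\Lambda_\ell^{-1}}\le\kappa_\ell<\frac12\|\ph_t\|_{M_\ell}$. Thus $\Sigma\succeq0$ and $\|\ph_t\|_\Sigma>0$. The Cauchy--Schwarz inequality gives $uu^\top\preceq\Sigma\preceq I$, so $M'\succeq\Lambda_\ell^{-1}$ and $\|u\|_2\le1$. Moreover,
\[
\|\ph_t\|_{M'}^2=\|\ph_t\|_{M_\ell}^2-\|\ph_t\|_\Sigma^2=\|\ph_t\|_{\Lambda_\ell^{-1}}^2\le\tfrac14\|\ph_t\|_{M_\ell}^2 .
\]
So the eigenvalues of $M_\ell^{-1/2}M'M_\ell^{-1/2}$ lie in $(0,1]$, and one of them is at most $1/4$. Hence $\det M'\le\frac14\det M_\ell$. The determinant starts at $1$ and stays at least $2^{-d\iota}$ by (iii), so there are at most $d\iota$ updates.

(v) Initially $F_\ell\ge\beta/\sqrt d\ge H$, so $U\equiv H$. The outcome \textsc{Done} requires $\Delta>1/T$, so $0\le J_-\le J\le J_+\le1$ at all times. As $H\ge1$, the first pass does not return \textsc{High}. It has $\ell_1=1$ because $\|\ph_1\|_2\ge1/\sqrt d>\kappa_1$, so it exits the loop and a step is played.

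After Line~\ref{ln:sr1} we have $\beta\|\ph_t\|_{M_\ell}\le2\beta\kappa_\ell=\eta_\ell/4$. A refresh therefore lowers $F_\ell(s_t,a_t)$ by at least $\frac58\eta_\ell$. Within one step the data are fixed and $0\le V\le H$, so the new pieces are uniformly bounded below. There are finitely many actions and levels, so the loop ends. \qed

\subsection{Proof of Lemma~\ref{lem:refresh}}

We need a version of the total variation bound of \cite{zhang24}, which we prove with a barycentric spanner \cite{spanner}.

\begin{lemma}\label{lem:tv}
Let $H\ge f_0\ge f_1\ge\dots\ge f_k\ge0$ be functions on $\mathcal S$, and let $\zeta_1,\dots,\zeta_k$ be state-action pairs. Then $\sum_{j=1}^k[P(f_{j-1}-f_j)](\zeta_j)\le dH$.
\end{lemma}
\begin{proof}
Among the vectors $\ph(\zeta_j)$, choose a basis $\{\ph(\zeta_i)\}_{i\in\mathcal I}$ of their span with maximal volume. By Cramer's rule, each $\ph(\zeta_j)$ is a combination of this basis with coefficients in $[-1,1]$. The function $P(f_{j-1}-f_j)$ is nonnegative and linear in $\ph$, so
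\[
[P(f_{j-1}-f_j)](\zeta_j)\le\sum_{i\in\mathcal I}[P(f_{j-1}-f_j)](\zeta_i).
\]
For each $i$ the sum over $j$ telescopes to at most $H$, and $|\mathcal I|\le d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refresh}]
Fix a level $\ell$ and let $p_0,p_1,\dots$ be its pieces in order. For $j\ge1$, let $V_{(j)}$ and $M_{(j)}$ be the value function and the matrix from which $p_j$ was built. Let $V_{(0)}$ be the initial value function and $M_{(0)}=I$. Then
\begin{equation}\label{eq:piece}
PV_{(j)}\le p_j\le PV_{(j)}+2\beta\|\ph\|_{M_{(j)}} .
\end{equation}
For $j\ge1$ this follows from \eqref{eq:accurate}, Cauchy--Schwarz and Lemma~\ref{lem:basic}(iv). For $j=0$ it follows from $p_0=\beta\|\ph\|_2\ge H$.

(i) Since $V\le V_{(j)}$ for all $j$, we get $F_\ell\ge PV$. By \eqref{eq:levels}, $U\ge H\wedge\min_\ell F_\ell\ge PV$. The initial piece has $w=0$. Since $\Lambda_\ell\succeq I$, \eqref{eq:accurate} shows that the other pieces have $\|w\|_2\le\beta+H\sqrt d\le2\beta$.

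(ii) At most $d\iota$ refreshes change $M_\ell$. Suppose that the $j$-th refresh does not, and let $\zeta_j$ be the pair that triggered it. Then $\|\ph(\zeta_j)\|_{M_{(j-1)}}\le2\kappa_\ell$ and $\|\ph(\zeta_j)\|_{\Lambda_\ell^{-1}}\le\kappa_\ell$. Recall that $\beta\kappa_\ell=\eta_\ell/8$. Line~\ref{ln:test}, \eqref{eq:accurate} and \eqref{eq:piece} show that, just before the refresh,
\[
[PV_{(j)}](\zeta_j)+\tfrac34\eta_\ell<F_\ell(\zeta_j)\le p_{j-1}(\zeta_j)\le[PV_{(j-1)}](\zeta_j)+\tfrac12\eta_\ell .
\]
So $[P(V_{(j-1)}-V_{(j)})](\zeta_j)>\eta_\ell/4$. By Lemma~\ref{lem:tv}, this happens at most $4dH/\eta_\ell=4d2^\ell$ times.

(iii) Consider the last pass of step $t\le n$. Part (i), applied when that pass begins, gives $e_t\ge0$. The pass is accurate and makes no refresh, so $F_\ell(s_t,a_t)\le P_tV^t+\eta_\ell$ for all $1\le\ell<\ell_t$.

We claim that $U_\ell(s_t,a_t)\le P_tV^t+\eta_\ell$ for $0\le\ell<\ell_t$. For $\ell=0$ this holds because $\eta_0=H$. The inductive step follows from $U_\ell\le F_\ell\vee(U_{\ell-1}-\eta_{\ell-1})$. Since $U\le U_{\ell_t-1}$, we obtain $e_t\le\eta_{\ell_t-1}\le H$. By Lemma~\ref{lem:basic},
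\[
\sum_{t\le n}e_t\le\sum_{\ell=1}^L\frac{d\iota}{\kappa_\ell}\,\eta_{\ell-1}+T\eta_L\le16Ld\iota\beta+d\beta\le17d\iota^2\beta .
\]
Finally, by (ii) and Lemma~\ref{lem:basic}(i),
\[
\sum_{t<n}\|V^t-V^{t+1}\|_\infty\le\sum_{\ell=1}^L(d\iota+4d2^\ell)\,\eta_{\ell-1}\le2dH\iota+8dHL\le10dH\iota.\qedhere
\]
\end{proof}

\section{Regret Analysis}\label{app:regret}

By \eqref{eq:regime} and $\beta\ge\beta_0$, a sufficiently large $c_\beta$ ensures
\begin{equation}\label{eq:large}
32H\sqrt d\le\beta,\qquad122HG+32H^2\iota\le\frac{\beta^2}{640\,\iota}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:online}}

The last pass of a step $t\le n$ did not return \textsc{High}, so $V^t(s_t)=r_t-J+U^t(s_t,a_t)-c_t$. Together with \eqref{eq:gap}, this shows that the drift in (E2) is
\[
m_t=\big(P_tV^t-V^t(s_t)\big)+\big(v^\ast(s_t)-P_tv^\ast\big)=g_t+c_t+J-J^\ast-e_t=y_t-z_t,
\]
where $z_t=e_t+(J^\ast-J)^+$. Both $y_t$ and $z_t$ are nonnegative, so $m_t^-\le z_t$ and $y_t\le m_t^++z_t$. Also $Y_t'-Y_{t+1}\le\|V^t-V^{t+1}\|_\infty$. By (E2) and Lemma~\ref{lem:refresh}(iii),
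\begin{align*}
\sum_{t\le n}\Big(y_t+\frac{\V_t(V^t-v^\ast)}{2H}\Big)&\le9\sum_{t\le n}z_t+80dH\iota+140H\iota\\
&\le153d\iota^2\beta+220dH\iota+9n(J^\ast-J)^+\le G+9n(J^\ast-J)^+ .
\end{align*}
It remains to use validity. If $\Delta>1/T$, then $n(J^\ast-J)^+\le(4G/\Delta+1)\Delta/2\le2G+1$. Otherwise $n(J^\ast-J)^+\le T\Delta\le1$. In both cases the right side is at most $19G+9\le20G$. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

We use induction over passes. Consider a pass that begins after $n\ge0$ steps, and suppose that all earlier passes were accurate. Its beginning is then a clean moment, so Lemmas~\ref{lem:refresh}, \ref{lem:online} and~\ref{lem:compare} apply. For each level,
\[
\hw_\ell(V)-w(V)=\Lambda_\ell^{-1}\Big(\sum_{t\in\Psi_\ell}\omega_t\ph_t\xi_t(V)-w(V)\Big).
\]
With the decomposition \eqref{eq:split}, this gives
\[
\|\hw_\ell(V)-w(V)\|_{\Lambda_\ell}\le H\sqrt d+\underbrace{N_n(v^\ast)}_{\mathrm{(I)}}+\underbrace{N_n(D)+N_n(\rho)}_{\mathrm{(II)}} .
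\]
By \eqref{eq:large}, it suffices to show that $\mathrm{(I)}\le\beta/4$ and $\mathrm{(II)}\le\beta/2$.

\paragraph{Bounding (I)}
The trial has not returned \textsc{Noisy}, so $\TD_n\le\beta^2/(320\iota)$. By (E3), $\sum_{t\le n}\V_tV^t\le\overline\TD_n\le2\TD_n+16H^2\iota$. Lemma~\ref{lem:online} and \eqref{eq:large} now give
\[
\sum_{t\le n}\V_tv^\ast\le2\sum_{t\le n}\V_tV^t+2\sum_{t\le n}\V_t(V^t-v^\ast)\le\frac{\beta^2}{80\iota}+32H^2\iota+80HG\le\frac{\beta^2}{64\iota}.
\]
Then (E1) gives $\mathrm{(I)}\le\beta/4$.

\paragraph{Bounding (II)}
By Lemma~\ref{lem:chain} below, $D\in\mathcal G_0$ and $\rho=\sum_{\ell=1}^Lf_\ell$ with $f_\ell\in\mathcal G_\ell$. There are two cases, according to which term attains the minimum in $\beta_0$.

Suppose first that $\beta_0=c_\beta\iota^5Hd^3$. Lemma~\ref{lem:compare} implies $m_t(D)^-\le y_t$ and $P_t\rho\le m_t(D)^++y_t$. Summing (E5) over the levels,
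\[
N_n(\rho)\le\epsilon\sum_{t\le n}P_t\rho+\frac{CLHd^2\iota^2}\epsilon\le\epsilon\sum_{t\le n}m_t(D)^++\epsilon\sum_{t\le n}y_t+\frac{CLHd^2\iota^2}\epsilon .
\]
Adding (E4) for $f=D$ cancels the terms $m_t(D)^+$. By Lemma~\ref{lem:online} and the choice of $\epsilon$,
\[
\mathrm{(II)}\le9\epsilon\sum_{t\le n}y_t+\frac{C(L+1)Hd^2\iota^2}\epsilon\le180\,\epsilon G+CHd^3\iota^5=\frac\beta4+CHd^3\iota^5 .
\]
This is at most $\beta/2$ when $c_\beta\ge4C$.

Suppose instead that $\beta_0=c_\beta\iota^5H\sqrt{dT}$. Summing (E6) over $0\le\ell\le L$ and using Lemma~\ref{lem:basic}(ii),
\[
\mathrm{(II)}\le\frac{CHd\iota}{\sqrt{\kappa_L}}\le4C\iota\big(\sqrt{d^2H\beta}+H\sqrt{dT}\big)\le4C\big(c_\beta^{-1/2}+c_\beta^{-1}\big)\beta .
\]
The last step uses \eqref{eq:regime}. This is again at most $\beta/2$ for large $c_\beta$, which completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:outcomes}}

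By Lemma~\ref{lem:conc} all passes are accurate, so the end of the trial is a clean moment.

(i) Suppose that $J\le J^\ast$. We show by induction that every piece is at least $Pv^\ast$. The initial pieces are at least $H\ge Pv^\ast$. If the claim holds for the existing pieces, then $U\ge H\wedge\min_\ell F_\ell\ge Pv^\ast$, and so for every $s$,
\[
\max_a\{r(s,a)-J+U(s,a)\}\ge v^\ast(s)+J^\ast-J\ge v^\ast(s)\ge0 .
\]
Thus the current pass does not return \textsc{High}. Since $v^\ast\le H$, we also have $V\ge v^\ast$. By \eqref{eq:piece}, a piece built in this pass is at least $PV\ge Pv^\ast$.

(ii) There is nothing to prove if $J\le J^\ast$. Otherwise Lemma~\ref{lem:online} gives $n(J-J^\ast)\le\sum_{t\le n}y_t\le G$, and $n\ge4G/\Delta$.

(iii) By Lemma~\ref{lem:refresh}(iii), $\sum_{t\le n}e_t^2\le HG$. With Lemma~\ref{lem:online}, this gives $\overline\TD_n\le2\sum_{t\le n}\V_tv^\ast+81HG$. By (E3) and \eqref{eq:large},
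\[
\frac{\beta^2}{320\iota}<\TD_n\le\frac32\overline\TD_n+8H^2\iota\le3\sum_{t\le n}\V_tv^\ast+\frac{\beta^2}{640\iota}.
\]
Rearranging proves the claim. \qed

\subsection{Proof of Main Theorem}

If $d\beta_0>T$, the theorem follows from $R_T\le T$. Otherwise we work on $\mathcal E$ and bound the terms of \eqref{eq:decomp}. Term $(c)$ is at most $H$.

\paragraph{Bounding (a)}
The first trial is valid. By Lemma~\ref{lem:outcomes}(i) and (ii), a trial that follows a valid trial is valid. So all trials are valid.

The outcomes \textsc{High} and \textsc{Done} multiply $\Delta$ by at most $3/4$. Neither occurs once $\Delta\le1/T$, because then $J\le J^\ast$ and $n_{\max}>T$. The outcome \textsc{Noisy} occurs at most $\log_2T$ times, because $H\le\beta\le HT$. The number of trials is therefore at most $\log_{4/3}T+\log_2T+2\le2\iota$.

By Lemma~\ref{lem:outcomes}(iii), every radius used is at most $\beta_0\vee2\sqrt{1920\,\iota\Var}$. By Lemmas~\ref{lem:online} and~\ref{lem:conc}, the sum of $g_t$ over one trial is at most $20G=3200d\iota^2\beta$. Hence
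\[
(a)\le Cd\iota^3\big(\beta_0+\sqrt{\iota\Var}\big).
\]

\paragraph{Bounding (b)}
Apply Lemma~\ref{lem:pinelis} to $X_t=\xi_t(v^\ast)$ over the whole run, with $K_t=1$, $x=\iota$ and each $\theta=2^{-j}/H$ for $0\le j\le\lceil\log_2T\rceil$. If $\Var\le H^2\iota$, use $\theta=1/H$. Otherwise, since $\Var\le H^2T$, some $\theta$ in the list lies between $\frac12\sqrt{\iota/\Var}$ and $\sqrt{\iota/\Var}$. In both cases
\[
(b)\le3\sqrt{\iota\Var}+2H\iota .
\]

\paragraph{Bounding the variance}
If $\spn(v^\ast)=0$, then $\Var=0$. Otherwise apply Lemma~\ref{lem:drift} over the whole run, with $Y_t=-v^\ast(s_t)$, $Y_t'=-v^\ast(s_{t+1})$, $B=\spn(v^\ast)$ and $x=\iota$. By \eqref{eq:gap} the drift is $r_t-J^\ast+g_t\ge-1$. Therefore $\Var\le8\,\spn(v^\ast)T+70H^2\iota$, and so
\[
\sqrt{\Var}\le C\sqrt{\min\{\Var,\ \spn(v^\ast)T\}}+CH\sqrt\iota .
\]

The last two paragraphs fail with total probability at most $2(T+1)e^{-\iota}\le\delta/2$. Substituting the bounds and the value of $\beta_0$ into \eqref{eq:decomp} proves Theorem~\ref{thm:main}. \qed

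\section{Covering Numbers}\label{app:cover}

Fix $J$ and $\beta$, and let $b=\lfloor d\iota\rfloor$ and $n_\ell=1+b+4d2^\ell$. For $\ell\in[L]$, let $\mathcal Q_\ell$ be the class of functions on $\mathcal S\times\mathcal A$ of the form
\[
\min_{j\in[n_\ell]}\Big\{\langle\ph,w_j\rangle+\beta\sqrt{\big(\|\ph\|_2^2-\textstyle\sum_{i\le k_j}\langle u_i,\ph\rangle^2\big)^+}\Big\},
\]
where $\|w_j\|_2\le2\beta$, $k_j\in\{0,\dots,b\}$, and $u_1,\dots,u_b$ lie in the unit ball. Given any $F_\ell\in\mathcal Q_\ell$ for $\ell\in[L]$, and any $w$ with $\|w\|_2\le2\beta$, define $U_\ell$ by \eqref{eq:levels} and put
\begin{equation}\label{eq:chain}
\underline U_\ell=U_\ell-\sum_{k=\ell}^{L-1}\eta_k,\qquad W_\ell=\Gamma\big(\langle\ph,w\rangle\vee\underline U_\ell\big)\qquad(0\le\ell\le L).
\end{equation}
For $\ell\in[L]$, let $\mathcal G_\ell$ be the class of all differences $W_\ell-W_{\ell-1}$ obtained in this way. Such a difference depends only on $w$ and $F_1,\dots,F_\ell$. Let $\mathcal G_0=\{v^\ast-\Gamma\langle\ph,w\rangle:\|w\|_2\le2\beta\}$.

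\begin{lemma}\label{lem:cover}
Members of $\mathcal G_0$ take values in $[-H,H]$. For $\ell\in[L]$, members of $\mathcal G_\ell$ take values in $[0,\eta_{\ell-1}]$. For $0\le\ell\le L$, the class $\mathcal G_\ell$ has a $1/T$-net $\mathcal C_\ell\subseteq\mathcal G_\ell$ in the supremum norm with $\log|\mathcal C_\ell|\le36d^2\iota^22^\ell$.
\end{lemma}
\begin{proof}
The first claim holds because $v^\ast$ and $\Gamma\langle\ph,w\rangle$ take values in $[0,H]$. The second follows from $\underline U_\ell-\underline U_{\ell-1}=U_\ell-U_{\ell-1}+\eta_{\ell-1}\in[0,\eta_{\ell-1}]$.

A member of $\mathcal G_\ell$ is specified by at most $1+\sum_{k=1}^\ell(b+n_k)\le12d\iota2^\ell$ vectors, and by at most as many indices $k_j$. Replace each vector by the nearest point of a $T^{-8}$-net of its ball. The expression under each square root changes by at most $2bT^{-8}$. By \eqref{eq:regime} and Lemma~\ref{lem:basic}(ii), we have $b\le T$ and $\beta\le T^2$. So every piece, and the function $\langle\ph,w\rangle$, changes by at most
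\[
T^{-8}+\beta\sqrt{2bT^{-8}}\le T^{-8}+\sqrt2\,T^{-3/2}\le\frac1{2T}.
\]
The operations in \eqref{eq:levels} and \eqref{eq:chain} do not enlarge this error, so the member changes by at most $1/T$.

A ball of radius $R$ in $\mathbb R^d$ contains an $\varepsilon$-net with at most $(1+2R/\varepsilon)^d$ points. One vector and one index therefore contribute at most $d\log(1+4T^{10})+\log(1+T)\le3d\iota$ to $\log|\mathcal C_\ell|$.
\end{proof}

\begin{lemma}\label{lem:chain}
At a clean moment, the functions in \eqref{eq:split} satisfy $D\in\mathcal G_0$ and $\rho=\sum_{\ell=1}^Lf_\ell$ for some $f_\ell\in\mathcal G_\ell$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(iv) and Lemma~\ref{lem:refresh}(i) and (ii), the function $F_\ell$ held by the algorithm lies in $\mathcal Q_\ell$, after repeating pieces and padding with $u_i=0$ if necessary. Take $w=w(V)$, which has norm at most $H\sqrt d\le2\beta$. Then $\langle\ph,w\rangle=PV$, so $D=v^\ast-\Gamma(PV)\in\mathcal G_0$.

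In \eqref{eq:chain} we have $\underline U_0\le H-\eta_0=0\le PV$, so $W_0=\Gamma(PV)=\underline V$. We also have $\underline U_L=U\ge PV$, so $W_L=\Gamma U=V$. Hence $\rho=\sum_{\ell=1}^L(W_\ell-W_{\ell-1})$.
\end{proof}

\end{document}
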